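# A Short Proof of the Precision Guarantee for Merlin-Arthur Classifiers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the main theorem of Wäldchen, Sharma, Turan, Zimmer and Pokutta, which bounds the average precision of the features exchanged in a Merlin-Arthur classifier. We work with the reciprocal of the precision. The definitions bound its integral over the correctly classified points directly, and one application of the Cauchy-Schwarz inequality finishes the proof. The resulting bound is stronger than the original and does not involve the class imbalance. We also show that it is asymptotically tight.

## 1 Introduction

A classifier that justifies its decisions by showing a part of the input can only be audited if that part is informative. The *Merlin-Arthur classifier* of Wäldchen et al. (2024) comes with such a guarantee. A verifier, Arthur, sees one feature of a data point and either names a class or abstains. The feature comes from Merlin, who wants a correct answer, or from Morgana, who wants a wrong one. *Completeness* measures how often Merlin succeeds, and *soundness* how often Morgana fails.

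The main theorem of that paper (their Theorem 2.11) converts these two rates into a lower bound on the precision of Merlin's features, without requiring optimal play. In this work, we derive it from two one-line estimates and the Cauchy-Schwarz inequality.

### 1.1 Related Work

Ribeiro et al. (2018) use precision to measure the quality of an explanation. Chang et al. (2019) and Anil et al. (2021) study games between provers and a classifying verifier. The framework and all definitions below are due to Wäldchen et al. (2024).

Their proof first treats an optimal Morgana and is then adapted to a general one. It extends Merlin's successful choices to an auxiliary selector, pushes the data distribution forward to the features, and compares the error with an expectation under that measure. It then applies Jensen's inequality in each class and combines the two results by means of the class imbalance. We keep their choice of feature set, on which they too bound an expected likelihood ratio, and their use of the relative success rate. The other steps turn out to be unnecessary, see Appendix A.

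Wäldchen (2023) shows that exploiting asymmetric feature correlation is computationally hard. Turan et al. (2026) apply the original guarantee to each class against the rest, with one imbalance parameter per class. We know of no proof of the theorem that differs from the original one.

### 1.2 Contribution

1. We prove the theorem under its original hypotheses, with no intermediate lemma, auxiliary selector, measure on features or class-wise convexity argument. The complete proof is Appendix B.1.
2. The same proof improves the bound: the class imbalance $B\ge1$ is replaced by the completeness $1-\epsilon_c\le1$, see Theorem 2.4.
3. In a separate construction, we show that the improved bound is asymptotically attained, see Proposition 3.1.

## 2 Theoretical Framework

A *two-class data space* $(D,\mathcal D,c)$ consists of a set $D\subseteq[0,1]^d$, a distribution $\mathcal D$ on it and a labelling $c:D\to\{-1,1\}$. We write $\mathbb P$ and $\mathbb E$ for probability and expectation under $\mathcal D$. The classes $D_l=c^{-1}(l)$ have positive probability, and $\mathcal D_l$ is $\mathcal D$ conditioned on $D_l$. The *class imbalance* is $B=\max_l \mathbb P(D_l)/\mathbb P(D_{-l})\ge1$.

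Identify a point $\mathbf x$ with the set $\{(1,x_1),\dots,(d,x_d)\}$. Its *features* are the subsets $\mathbf z\subseteq\mathbf x$. Let $D_p$ be the set of all features of points in $D$, possibly restricted by size or shape. For $F\subseteq D_p$, let $F^*$ be the set of points that contain a member of $F$.

Arthur is a map $A:D_p\to\{-1,0,1\}$, where $0$ means abstention. Merlin and Morgana are *feature selectors* $M,\widehat M:D\to D_p$, which send each point to one of its own features.

### 2.1 Precision and Mutual Information

**Definition 2.1 (Average Precision).** The precision of Merlin's feature at $\mathbf y$, and its average, are

$$
\pi(\mathbf y)=\mathbb P_{\mathbf x\sim\mathcal D}\big[c(\mathbf x)=c(\mathbf y)\mid M(\mathbf y)\subseteq\mathbf x\big],
\qquad \mathrm{Pr}_{\mathcal D}(M)=\mathbb E[\pi].
$$

The class entropy left by the feature $M(\mathbf y)$ is $H_b(\pi(\mathbf y))$, where $H_b$ is the binary entropy. By concavity, a bound $\mathrm{Pr}_{\mathcal D}(M)\ge\beta\ge\frac12$ implies that this entropy is at most $H_b(\beta)$ on average. This is how Wäldchen et al. pass from precision to mutual information.

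### 2.2 Asymmetric Feature Correlation

A set of features can cover many points of one class and few of the other, although each of its members is equally frequent in both. The first parameter limits this effect.

**Definition 2.2 (Asymmetric Feature Correlation, AFC).** For $\mathbf z\in F\subseteq D_p$, put

$$
\kappa_l(\mathbf z,F)=\frac{\mathbb P_{\mathbf x\sim\mathcal D_{-l}}[\mathbf z\subseteq\mathbf x\mid\mathbf x\in F^*]}{\mathbb P_{\mathbf x\sim\mathcal D_{l}}[\mathbf z\subseteq\mathbf x\mid\mathbf x\in F^*]}.
$$

The AFC of the data space is

$$
\kappa=\max_{l}\ \sup_{F\subseteq D_p}\ \mathbb E_{\mathbf y\sim\mathcal D_l|_{F^*}}\Big[\max_{\mathbf z\in F,\ \mathbf z\subseteq\mathbf y}\kappa_l(\mathbf z,F)\Big].
$$

### 2.3 Relative Success Rate and the Precision Bound

The second parameter compares the provers on the points where one of Merlin's convincing features is available.

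**Definition 2.3 (Relative Success Rate).** With $F_l=\{\mathbf z\in M(D_l): A(\mathbf z)=l\}$, the relative success rate is

$$
\alpha=\min_l\ \frac{\mathbb P_{\mathbf x\sim\mathcal D_{-l}}[A(\widehat M(\mathbf x))=l\mid\mathbf x\in F_l^*]}{\mathbb P_{\mathbf x\sim\mathcal D_{l}}[A(M(\mathbf x))=l\mid\mathbf x\in F_l^*]}.
$$

**Conventions.** As the definitions require, the sets and maps involved are measurable. A feature set $F$ is left out of the supremum or minimum if $F^*$ is null in one of the classes. If individual features have probability zero, the quotients defining $\pi$ and $\kappa_l$ are read with densities of the corresponding marginals. In either case $\pi>0$ almost surely, because for each of the finitely many coordinate sets $S$, the true class almost surely has positive probability given $\mathbf y_S$. We assume $\epsilon_c<1$, $\alpha>0$ and $\kappa<\infty$ below, since the original bound is otherwise vacuous or undefined.

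**Theorem 2.4.** *Consider a two-class data space with AFC $\kappa$ and class imbalance $B$, and agents $A,M,\widehat M$ with relative success rate $\alpha$. Suppose that both classes $l$ satisfy*

1. *Completeness:* $\ \mathbb P_{\mathbf x\sim\mathcal D_l}[A(M(\mathbf x))=l]\ge1-\epsilon_c$,
2. *Soundness:* $\ \mathbb P_{\mathbf x\sim\mathcal D_l}[A(\widehat M(\mathbf x))=-l]\le\epsilon_s$.

*Put $q=1-\epsilon_c$ and $t=\kappa\epsilon_s/(\alpha q)$. Then*

$$
\mathrm{Pr}_{\mathcal D}(M)\ \ge\ \frac{q^2}{q+t}\ \ge\ 1-\epsilon_c-\frac{\kappa\alpha^{-1}\epsilon_s}{1-\epsilon_c+\kappa\alpha^{-1}B^{-1}\epsilon_s}. \tag{1}
$$

The right-hand side is the bound of Wäldchen et al. We give the proof in Appendix B.1. The idea is that $1/\pi-1$ is the odds against Merlin's feature. The AFC bounds the total odds by the mass of the points at which Morgana could reuse a convincing feature of Merlin's. The relative success rate bounds that mass by how often she does fool Arthur.

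## 3 Evaluation of the Bound

The second inequality in (1) is strict whenever $t>0$ and $q<B$. The new bound is also always positive, whereas the original can be negative. It cannot be improved by any continuous function of $q$ and $t$.

**Proposition 3.1.** *For all $q_0\in(0,1)$ and $t_0>0$, there is a sequence of finite data spaces with $B=1$, and agents on them, such that*

$$
q\to q_0,\qquad t\to t_0,\qquad \mathrm{Pr}_{\mathcal D}(M)\to\frac{q_0^2}{q_0+t_0}.
$$

The construction is in Appendix B.2.

## 4 Discussion and Limitations

A Morgana who fools Arthur whenever possible makes the numerator in Definition 2.3 equal to one, so that $\alpha\ge1$. The intermediate lemma of the original proof is therefore a consequence of Theorem 2.4.

The first inequality in (1) also holds for any finite number of classes. Read $D_{-l}$ as $D\setminus D_l$ in the definitions, and let $\epsilon_s$ bound the total probability that Morgana obtains a wrong class. The sets $W_l$ in the proof partition this event, so the proof applies unchanged. However, $\alpha$ may then be small, as Morgana can argue for only one class at each point.

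The guarantee still depends on $\kappa$ and $\alpha$, and our proof does not make them easier to estimate. Proposition 3.1 also leaves room for better bounds that use $\kappa$, $\alpha$ and $\epsilon_s$ separately.

## 5 Conclusion

The precision guarantee for Merlin-Arthur classifiers is a first-moment bound on the reciprocal precision, followed by Cauchy-Schwarz. Proving it in this form removes the auxiliary constructions and the class imbalance, and yields an asymptotically tight bound.

# Supplementary Material

## A Conceptual Overview

Two changes account for the shorter proof.

**Discarding Merlin's failures.** The AFC averages over all of $F_l^*\cap D_l$, including points where Merlin selects a feature outside $F_l$. The original proof assigns new features to these points and tracks the effect on the error. We drop these points, which is allowed because the integrand is non-negative. This removes the auxiliary selector, its push-forward measure and the comparison of expectations.

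**Adding odds.** The original proof turns the estimate for each class into an error probability before adding. The two resulting fractions have different denominators, which are then compared through $B$. We add the odds, for which the estimate is linear. The class probabilities sum to one and disappear, and only one nonlinear step remains. That step is the classical inequality between the harmonic and arithmetic means, which we use in its Cauchy-Schwarz form.

## B Theoretical Details

### B.1 The Precision Bound

*Proof of Theorem 2.4.* Let $G=\{\mathbf y: A(M(\mathbf y))=c(\mathbf y)\}$ be the set where Merlin succeeds, and let $W_l=\{\mathbf x\in D_{-l}:A(\widehat M(\mathbf x))=l\}$ be the set where Morgana obtains the wrong answer $l$. Fix $l$ and write

$$
G_l=G\cap D_l,\qquad U=F_l^*\cap D_l,\qquad V=F_l^*\cap D_{-l}.
$$

Since $F_l=M(G_l)$, we have $G_l\subseteq U\subseteq D_l$. We claim that

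$$
\mathbb E\big[(1/\pi-1)\,\mathbf 1_{G_l}\big]\ \le\ \kappa\,\mathbb P(V)\ \le\ \frac{\kappa}{\alpha q}\,\mathbb P(W_l). \tag{2}
$$

For $\mathbf y\in G_l$, every point containing $M(\mathbf y)$ lies in $U\cup V$. If $\mathbb P(V)=0$, then $\pi=1$ almost surely on $G_l$, and (2) is trivial. Otherwise,

$$
\kappa_l(M(\mathbf y),F_l)
=\frac{\mathbb P_{\mathbf x}[M(\mathbf y)\subseteq\mathbf x,\ \mathbf x\in D_{-l}]\,/\,\mathbb P(V)}{\mathbb P_{\mathbf x}[M(\mathbf y)\subseteq\mathbf x,\ \mathbf x\in D_{l}]\,/\,\mathbb P(U)}
=\Big(\frac1{\pi(\mathbf y)}-1\Big)\frac{\mathbb P(U)}{\mathbb P(V)}.
$$

Definition 2.2 with $F=F_l$ averages a non-negative maximum over $U$. Keeping only the points of $G_l$, and choosing $\mathbf z=M(\mathbf y)$ there, gives

$$
\kappa\ \ge\ \frac{\mathbb E\big[\kappa_l(M(\mathbf y),F_l)\,\mathbf 1_{G_l}\big]}{\mathbb P(U)}
=\frac{\mathbb E\big[(1/\pi-1)\,\mathbf 1_{G_l}\big]}{\mathbb P(V)}.
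$$

Definition 2.3 and completeness give

$$
\alpha\ \le\ \frac{\mathbb P(W_l)/\mathbb P(V)}{\mathbb P(G_l)/\mathbb P(U)}\ \le\ \frac{\mathbb P(W_l)}{q\,\mathbb P(V)}.
$$

This proves (2).

Now sum (2) over $l$ and put $g=\mathbb P(G)\ge q$. Soundness gives $\sum_l\mathbb P(W_l)\le\epsilon_s\sum_l\mathbb P(D_{-l})=\epsilon_s$, so $\mathbb E[\mathbf 1_G/\pi]\le g+t$. By Cauchy-Schwarz,

$$
g^2\ \le\ \mathbb E[\pi]\ \mathbb E[\mathbf 1_G/\pi]\ \le\ \mathrm{Pr}_{\mathcal D}(M)\,(g+t).
$$

Since $g^2/(g+t)$ increases with $g$, and $q\le1\le B$, we conclude that

$$
\mathrm{Pr}_{\mathcal D}(M)\ \ge\ \frac{q^2}{q+t}\ =\ q-\frac{t}{1+t/q}\ \ge\ q-\frac{t}{1+t/B}.
$$

The last expression is the right-hand side of (1). ∎

### B.2 Tightness

*Proof of Proposition 3.1.* We give one instance for each $n$ and let $n\to\infty$.

**Data.** Class $l$ consists of

- points $a_{l,1},\dots,a_{l,n}$, each of weight $q_0/n$,
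- points $b_{l,1},\dots,b_{l,n}$, each of weight $(1-q_0)/n$,
- a hub $h_l$ of weight $t_0/n$ and a hub $h'_l$ of weight $1/\sqrt n$.

Each class has total weight $Z=1+t_0/n+1/\sqrt n\to1$, and $\mathcal D$ is proportional to the weights. Join each $a_{l,i}$ to $h_{-l}$ and each $b_{l,i}$ to $h'_{-l}$. This gives four stars with $n$ edges each.

The points have one coordinate that records their class, and one coordinate for each edge $e$. The latter is $0$ at both ends of $e$ and takes pairwise distinct values in $(0,1]$ at the other points. We admit all features. The only ones that occur in both classes are $\varnothing$ and the *edge features* $\{(e,0)\}$.

**Agents.** Arthur answers $l$ on the features of the edges at $h_{-l}$, and on the class coordinate alone if it shows $l$. Otherwise he abstains. Merlin sends the class coordinate at a hub, and the feature of the incident edge at every other point. Morgana sends the feature of an incident edge at $h_1$ and $h_{-1}$, and $\varnothing$ elsewhere.

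Merlin fails exactly at the points $b_{l,i}$, and $F_l^*=D_l\cup\{h_{-l}\}$. Hence

$$
\epsilon_c=\frac{1-q_0}{Z},\qquad \epsilon_s=\frac{t_0}{nZ},\qquad \alpha=\frac1q,\qquad t=\frac{\kappa\, t_0}{nZ}.
$$

**AFC.** For given $l$ and $F$, the expectation in Definition 2.2 equals

$$
\frac1{\mathbb P(F^*\cap D_{-l})}\sum_{\mathbf y\in F^*\cap D_l}\mathbb P(\{\mathbf y\})\max_{\mathbf z\in F,\ \mathbf z\subseteq\mathbf y}\frac{\mathbb P[\mathbf z\subseteq\mathbf x,\ \mathbf x\in D_{-l}]}{\mathbb P[\mathbf z\subseteq\mathbf x,\ \mathbf x\in D_l]}.
$$

Bound the maximum by a sum over $\mathbf z$. An edge feature in $F$ then contributes the probability of its endpoint in $F^*\cap D_{-l}$, and each point lies on at most $n$ edges. The empty feature, if present, contributes $\mathbb P(D_{-l})=\mathbb P(F^*\cap D_{-l})$. All other features contribute zero. Thus $\kappa\le n+1$. The choice $F=F_l$ gives the value $n$, so $\kappa\ge n$. It follows that $q\to q_0$ and $t\to t_0$.

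**Precision.** The points $a_{l,i}$ have total probability $q_0/Z$ and precision $q_0/(q_0+t_0)$. The points $b_{l,i}$ have precision $(1-q_0)/(1-q_0+\sqrt n)\to0$, and the total probability of the hubs tends to zero. Therefore $\mathrm{Pr}_{\mathcal D}(M)\to q_0^2/(q_0+t_0)$. ∎
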